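\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\vv{{\bm v}}\def\uu{{\bm u}}\def\ww{{\bm w}}\def\zz{{\bm z}}\def\yy{{\bm y}}
\def\nn{{\bm n}}\def\VV{{\bm V}}\def\WW{{\bm W}}\def\UU{{\bm U}}\def\ps{{\bm\psi}}
\def\O{\varOmega}\def\G{\varGamma}\def\R{\mathbb R}\def\PP{\mathsf P}
\def\d{{\rm d}}\def\ee{{\rm e}}\def\ii{{\rm i}}\def\e{\varepsilon}\def\loc{{\rm loc}}
\def\ddt{\frac{\d}{\d t}}
\DeclareMathOperator{\dv}{div}

\title[Pressure drift in semi-compressible fluids]{Pressure drift and asymptotic incompressibility of forced semi-compressible fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
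We study the long-time response of Roub\'\i\v cek's semi-compressible fluid in a smooth bounded container with wall friction. The quadratic pressure term is taken with the sign that the energy balance requires. We treat all weak solutions in two dimensions, and those satisfying energy and mass inequalities in three. For every bounded control, the weak limits of time shifts of the velocity solve the incompressible Navier-Stokes equations. For constant controls outside a nowhere dense set, the mean pressure tends to $-\infty$ at least as fast as $-ct^{1/3}$. In two dimensions this exponent is exact for data and constant controls of any size, and the prefactor is bounded in terms of the pressure on the incompressible attractor. In both dimensions the prefactor is computed if the incompressible problem has a Lipschitz, energy-stable steady state with nonconstant pressure, as it has under gravity. No bounded control gives a drift faster than $t^{1/2}$, and in two dimensions arbitrarily small controls attain this rate.
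\end{abstract}

\maketitle

\section{Introduction}

Control of a flow over a long horizon is usually approached through a steady problem. This presumes that a constant control has a steady, or at least bounded, response. Incompressible viscous fluids in a container behave in this way. So do barotropic gases under suitable potential forces, which tend to hydrostatic equilibrium \cite{FP99}.

The \emph{semi-compressible fluids} of T.\,Roub\'\i\v cek \cite{R1,R2} lie between these two models. Their inertial density is constant, while their pressure is convected and diffuses. They extend the quasi-incompressible systems of R.\,Temam \cite{Te} and A.P.\,Oskolkov \cite{Os}, and the same pressure equation is used in a numerical method of J.R.\,Clausen \cite{Cl}. The theory in \cite{R1,R2} concerns bounded time intervals, and we know of no results on large times. So we ask: \emph{what does such a fluid do when it is left under a constant force, for example its own weight?}

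Typically it never reaches an equilibrium. Its pressure falls without bound, it gets stiffer as a result, and it performs an incompressible limit by itself, all coefficients being fixed. We work in a smooth bounded domain with wall friction, and correct one sign in \cite{R2} so that the energy balance stated there holds (Remark~\ref{rem-sign}). For all weak solutions in dimension $n=2$, and for those satisfying energy and mass inequalities if $n=3$, we prove:
\begin{enumerate}
\item[$(\alpha)$] For any control bounded in $L^2(\O)$, the weak limits of time shifts of the velocity are incompressible Navier-Stokes flows (Proposition~\ref{prop-inc}).
\item[$(\beta)$] For constant controls outside a nowhere dense subset of $L^2$, the mean pressure is eventually below $-ct^{1/3}$. So there is no steady, periodic, or bounded response (Proposition~\ref{prop-drift}).
\item[$(\gamma)$] If the incompressible problem has a Lipschitz, energy-stable steady state with nonconstant pressure $\varPi$, then (Proposition~\ref{prop-stable})
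\begin{align}\label{law}
\frac1{|\O|}\int_\O p(t)\,\d x\ \sim\ -\Big(\frac{3\gamma\,t}{\beta^2|\O|}\int_\O|\nabla\varPi|^2\,\d x\Big)^{1/3},
\end{align}
where $\beta$ is the compressibility and $\gamma$ the coefficient of pressure diffusion. Under gravity $g$ and with density $\varrho$, this is $-(3\gamma\varrho^2g^2t/\beta^2)^{1/3}$, whatever the container, the viscosity, and the initial state.
\item[$(\delta)$] For $n=2$ and any constant control, \eqref{law} persists as a two-sided bound, with extremal time averages over the incompressible attractor (Proposition~\ref{prop-2D}).
\item[$(\epsilon)$] Bounded controls give a drift $O(t^{1/2})$. For $n=2$, arbitrarily small resonant controls attain this order (Proposition~\ref{prop-res}).
\end{enumerate}

The closest phenomenon known to us is the unbounded growth of energy in thermally insulated gases, proved by E.\,Feireisl and H.\,Petzeltov\'a \cite{FP07}. There a constant force must be nonpotential to cause growth, whereas here gravity suffices. In the usual low Mach number limits, see \cite{LM} or, with a stationary force, \cite{De}, the Mach number is a parameter. Here it is an unknown, whose evolution is driven by the squared pressure gradient. Weak convergence of the velocity therefore does not determine the rate.

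Section~\ref{sec-model} presents the model and the monotone quantity behind the drift. Section~\ref{sec-long} gives estimates uniform in time and the incompressible limit. Constant controls are treated in Section~\ref{sec-const}, and the finer two-dimensional results in Section~\ref{sec-2D}. Section~\ref{sec-rem} comments on optimal control and modelling.

\section{Semi-compressible fluids and their mass balance}\label{sec-model}

Throughout, $\O\subset\R^n$ with $n\in\{2,3\}$ is a bounded connected domain with a smooth boundary $\G$, the constants $\varrho,\nu,\beta,\gamma,b$ are positive, and
\[
\vv_0\in L^2(\O;\R^n),\qquad p_0\in L^2(\O),\qquad \uu\in L^\infty(0,\infty;L^2(\O;\R^n)).
\]
A control $\uu$ is called \emph{constant} if it does not depend on time. The velocity $\vv$ and the pressure $p$ start from $(\vv_0,p_0)$ and satisfy
\begin{subequations}\label{sys}\begin{align}\label{sys1}
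&\varrho\dot\vv+\varrho(\vv{\cdot}\nabla)\vv+\frac\varrho2(\dv\vv)\vv-\dv(\nu{\bm e}(\vv))+\nabla\Big(p-\frac\beta2p^2\Big)=\uu&&\text{in }\O,\\
\label{sys2}
&\beta(\dot p+\vv{\cdot}\nabla p)+\dv\vv=\gamma\Delta p&&\text{in }\O,\\
&[\nu{\bm e}(\vv)\nn]_{\rm T}+b\vv_{\rm T}=0,\qquad\vv{\cdot}\nn=0,\qquad\nabla p{\cdot}\nn=0&&\text{on }\G.
\end{align}\end{subequations}
Here ${\bm e}(\vv)$ is the symmetric gradient and $(\cdot)_{\rm T}$ the tangential part. Testing \eqref{sys2} by $f'(p)$ gives, for regular solutions,
\begin{align}\label{renorm}
\beta\ddt\int_\O f(p)\,\d x+\gamma\int_\O f''(p)|\nabla p|^2\,\d x=\int_\O\big(\beta f(p)-f'(p)\big)\dv\vv\,\d x.
\end{align}
For $f(p)=p^2/2$, the right-hand side cancels the pressure work in \eqref{sys1} tested by $\vv$, which yields the energy balance. For $f(p)=\ee^{\beta p}$ the right-hand side vanishes, so that, whatever the control,
\begin{align}\label{mass}
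\ddt\int_\O\ee^{\beta p}\,\d x=-\beta\gamma\int_\O\ee^{\beta p}|\nabla p|^2\,\d x.
\end{align}
If $\gamma$ were zero, $\ee^{\beta p}$ would solve the continuity equation, so we call its integral the mass. By \eqref{mass}, every pressure gradient destroys mass. In particular, steady and time-periodic solutions have constant pressure.

\begin{remark}[The sign of the quadratic term]\label{rem-sign}
In \cite[(2.1a)]{R2} the total pressure is printed as $p+\frac\beta2p^2$. By \eqref{renorm}, this leaves an extra term $\beta\int_\O p^2\dv\vv\,\d x$ in the energy balance \cite[(2.4)]{R2}, on which that paper rests. The discrepancy arises in the second equality of \cite[(2.2)]{R2}. We use the sign for which the balance holds. The identity \eqref{mass}, and its consequence for regular steady and periodic solutions, hold for both signs. The asymptotic results are claimed only for \eqref{sys}.
\end{remark}

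From now on we choose units so that $\varrho=\beta=|\O|=1$. We write $\|\cdot\|_s$ for the norm of $L^s(\O)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\O)$. Let $X=\{\zz\in H^1(\O;\R^n);\ \zz{\cdot}\nn=0\}$, let $X_0$ be its divergence-free subspace, and let $\PP$ be the Helmholtz projection, which maps $X$ boundedly onto $X_0$. Put
\[
a(\yy,\zz)=\nu({\bm e}(\yy),{\bm e}(\zz))+b\int_\G\yy{\cdot}\zz\,\d S,\qquad B(\yy,\zz)=(\yy{\cdot}\nabla)\zz+\tfrac12(\dv\yy)\zz.
\]
By Korn's inequality, $a(\zz,\zz)\ge c_a\|\zz\|_{H^1}^2$. For $\yy,\yy',\zz\in X$, Green's formula gives $(B(\yy,\yy'),\zz)=-(B(\yy,\zz),\yy')$ and
\begin{align}\label{B}
|(B(\yy,\yy'),\zz)|\le C\|\zz\|_{W^{1,\infty}}\min\big(\|\yy\|\,\|\yy'\|_{H^1},\ \|\yy\|_{H^1}\|\yy'\|\big).
\end{align}
We use the classical $H^2$-estimates with $L^2$ right-hand sides for the Neumann Laplacian and for the operator of the form $a$ on $X$, and the $H^2{\times}H^1$-estimate for the corresponding Stokes problem \cite{ADN,BV}. We also use Ne\v cas' inequality $\|\xi\|\le C\|\nabla\xi\|_{H^{-1}}$ for $\xi$ of zero mean, and the Aubin-Lions theorem with time derivatives bounded in $L^1$ \cite[Cor.\,4]{Si}.

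A \emph{weak solution} is a pair $(\vv,p)$ in $L^\infty(0,T;L^2)\cap L^2(0,T;X{\times}H^1)$ for all $T$, attaining the initial data weakly, such that
\begin{subequations}\label{weak}\begin{align}\label{w1}
&\ddt(\vv,\zz)+a(\vv,\zz)+(B(\vv,\vv),\zz)-\big(p-\tfrac12p^2,\dv\zz\big)=(\uu,\zz),\\
\label{w2}
&\ddt(p,\zeta)+\gamma(\nabla p,\nabla\zeta)+(\vv{\cdot}\nabla p+\dv\vv,\zeta)=0
\end{align}\end{subequations}
for all $\zz\in X$ and $\zeta\in H^1(\O)$. We call it \emph{admissible} if $\ee^{p/2}$ belongs to $L^\infty(J;L^2)\cap L^2(J;H^1)$ for all compact $J\subset(0,\infty)$ and, in distributions on $(0,\infty)$,
\begin{subequations}\label{adm}\begin{align}\label{E}
&\ddt\frac{\|\vv\|^2+\|p\|^2}2+a(\vv,\vv)+\gamma\|\nabla p\|^2\le(\uu,\vv),\\
\label{M}
&\ddt\int_\O\ee^p\,\d x+\gamma\int_\O\ee^p|\nabla p|^2\,\d x\le0.
\end{align}\end{subequations}

\begin{lemma}[Admissible solutions]\label{lem-ex}
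If $\ee^{p_0}\in L^1(\O)$, an admissible solution exists. If $n=2$, then even without this condition there is a unique weak solution. It is admissible with equalities in \eqref{adm}, and lies in $H^1(J;L^2)\cap L^2(J;H^2)$ for compact intervals $J\subset(0,\infty)$. If also $\uu$ is constant, then $(\dot\vv,\dot p)\in C(J;L^2)\cap L^2(J;H^1)$ solves the system differentiated in time and is a legitimate test function for it.
\end{lemma}

\begin{proof}
As for compressible gases \cite{FNP}, discretize only \eqref{w1} by the Galerkin method with a smooth basis. Solve \eqref{sys2} exactly, with smooth initial pressures that tend to $p_0$ in $L^2$ and have bounded mass. The approximations satisfy \eqref{adm} with equalities. Hence they are global, and $\vv$, $p$, and $\ee^{p/2}$ are bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\subset L^{10/3}((0,T){\times}\O)$. By the Aubin-Lions theorem, $(\vv,p)$ converges in $L^2((0,T){\times}\O)$ along a subsequence, and then $\ee^p$ converges in $L^1$. This suffices for \eqref{weak}, and weak lower semicontinuity gives \eqref{adm}.

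Let $n=2$ and $y=(\vv,p)$. Existence needs only the energy bound. Uniqueness and Lipschitz dependence on the data in the energy norm follow from the estimates in \cite[Lemma\,3.1]{R2}, which are insensitive to the sign of $p^2$. The nonlinear terms are bounded in $L^2(\O)$ by $C\|y\|_4\|y\|_{H^1}^{1/2}\|y\|_{H^2}^{1/2}$, and $\|y\|_4^4$ is locally integrable in time. So a Galerkin approximation by eigenfunctions, started where $y\in X{\times}H^1$ and tested by the elliptic terms, gives the stated regularity. Then $p\in C(J;H^1)$, and Trudinger's inequality gives $\ee^p\in L^\infty(J;L^s)$ for all $s<\infty$. This justifies \eqref{mass}.

For constant $\uu$, apply the Lipschitz estimate to $y(\cdot+h)-y$, starting at a time where $y$ is differentiable in $L^2$. We get $\dot y\in L^\infty(J;L^2)\cap L^2(J;H^1)$. The differentiated system puts $\ddot y$ in $L^2(J;(X{\times}H^1)^*)+L^{4/3}(J{\times}\O)$, which is in duality with $\dot y$.
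\end{proof}

\section{The state problem for large times}\label{sec-long}

Fix an admissible solution. The constants $c,C>0$ may depend on it, but not on time. Functions of bounded variation in time are taken right-continuous, and other pointwise estimates hold for a.a.\ times.

The energy need not stay bounded. We remove its unbounded part by measuring the pressure from a level defined by the mass:
\begin{gather*}
m=\ln\int_\O\ee^p\,\d x,\qquad q=p-m,\qquad k=\max(1,-m),\qquad S=\{x\in\O;\ q<-1\},\\
I=\int_\O\ee^q|\nabla q|^2\,\d x,\qquad G=\int_\O(\ee^q-1-q)\,\d x,\qquad N=\|\nabla q\|^2+kI.
\end{gather*}
Then $\int_\O\ee^q\,\d x=1$, so $\int_\O q\,\d x=-G\le0$ and the mean pressure is $m-G$. By \eqref{M}, $m$ is nonincreasing and $\dot m\le-\gamma I$. In \eqref{w1} we may replace $p-\frac12p^2$ by $(1{-}m)q-\frac12q^2$, so $1-m$ is the effective bulk modulus. In \eqref{w2} we may replace $p$ by $q$ if $\zeta$ has zero mean.

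\begin{lemma}[Functions of unit mass]\label{lem-static}
With $C$ depending only on $\O$,
\begin{subequations}\begin{align}\label{s1}
&\|\ee^{q/2}-1\|_6^2+\int_{\O\setminus S}\big(q^2+|\nabla q|^2\big)\,\d x+|S|^{1/3}\le CI,\\
\label{s2}
&|S|\le CG,\qquad\|q\|_1\le C(\sqrt G+G),\qquad G\le C(1+\|q\|)I,\\
\label{s3}
&\|q\|_{H^1}\le C(1+I)\|\nabla q\|.
\end{align}\end{subequations}
\end{lemma}

\begin{proof}
The function $s=\ee^{q/2}$ has $\|s\|=1$ and mean $\bar s\in(0,1]$. By Poincar\'e's inequality, $\|s-1\|^2=2(1-\bar s)\le2(1-\bar s^2)=2\|s-\bar s\|^2\le CI$. Sobolev's inequality then bounds $\|s-1\|_6^2$. Off $S$ we have $|q|\le C|s-1|$ and $\ee^q\ge\ee^{-1}$, while $|s-1|\ge c$ on $S$. This proves \eqref{s1}.

The integrand of $G$ lies between $cq^2$ and $C(s-1)^2$ off $S$, and between $c|q|$ and $|q|$ on $S$. Together with $\int_S|q|\,\d x\le|S|^{1/2}\|q\|\le CI\|q\|$, this proves \eqref{s2}. Finally, $\int_\O q\ee^q\,\d x\ge\int_\O(\ee^q-1)\,\d x=0$. Hence $G\le(\ee^q,q+G)\le C\|s\|_4^2\|\nabla q\|$, which gives \eqref{s3}.
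\end{proof}

Let $\Psi(m)=m^2/2$ for $m\le-1$ and $\Psi(m)=-m-1/2$ otherwise, so that $\Psi'(m)=-k$. The distributional derivative of a nondecreasing function dominates its pointwise derivative. Thus $\ddt\Psi(m)\ge\gamma kI$. The reduced energy
\[
H=\frac{\|\vv\|^2+\|p\|^2}2-\Psi(m)=\frac{\|\vv\|^2+\|q\|^2}2-mG+\frac{(m+1)_+^2}2\ \ge-\frac12
\]
therefore satisfies
\begin{align}\label{H}
\dot H+a(\vv,\vv)+\gamma N\le\dot H+a(\vv,\vv)+\gamma\|\nabla q\|^2+\ddt\Psi(m)\le(\uu,\vv),
\end{align}
with equalities if $n=2$.

\begin{lemma}[Estimates uniform in time]\label{lem-unif}
For $t\ge1$,
\begin{subequations}\begin{align}\label{u1}
&\|\vv\|+\|q\|+kG+k|S|\le C,\qquad\|q\|_1^2\le CG,\qquad G\le CI,\\
\label{u2}
&\int_t^{t+1}\big(\|\vv\|_{H^1}^2+N\big)\,\d s+\Psi(m(t{+}1))-\Psi(m(t))\le C.
\end{align}\end{subequations}
Hence $|m(t)|\le C\sqrt t$. As $t\to\infty$,
\begin{align}\label{u3}
m(t{+}1)-m(t)\to0\qquad\text{and}\qquad\int_t^{t+1}\big(I+\|q\|^2\big)\,\d s\to0.
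\end{align}
If $m\to-\infty$, then for large $t$ also
\begin{align}\label{u4}
\|q\|^2+kG\le CN.
\end{align}
\end{lemma}

\begin{proof}
Choose $C_0$ with $(\uu,\vv)\le\frac12a(\vv,\vv)+C_0$. For $t\ge1$ we have $m\le m(1)$, so $|m|\le Ck$. At times when $\frac12a(\vv,\vv)+\gamma N\le C_0$, \eqref{s3} bounds $\|q\|$ and then \eqref{s2} bounds $kG$, so that $H\le C_1$. By \eqref{H}, $H$ has no upward jumps and is nonincreasing on every interval on which $H>C_1$. Thus $H\le\max(H(1),C_1)$. With \eqref{s2} this gives \eqref{u1}, and integration of \eqref{H} gives \eqref{u2}.

The first limit in \eqref{u3} is clear if $m$ is bounded. Otherwise it follows from $m(t)-m(t{+}1)\le C/k(t)$. For the second, use $\gamma I\le-\dot m$, \eqref{u1}, and $\|q\|^2\le\|q\|_1^{4/5}\|q\|_6^{6/5}$. Finally,
\begin{align}\label{q2}
\|q\|^2\le CI+|S|^{2/3}\|q\|_6^2\le CI+Ck^{-2/3}\big(\|q\|^2+\|\nabla q\|^2\big),
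\end{align}
which gives \eqref{u4} for large $k$.
\end{proof}

When $m\to-\infty$, sound waves oscillate faster and faster. Let $\phi_l$, $l\ge1$, be an orthonormal basis of the zero-mean functions in $L^2(\O)$ formed by Neumann eigenfunctions, $-\Delta\phi_l=\lambda_l^2\phi_l$, with $0<\lambda_1\le\lambda_2\le\dots$. The fields $\ps_l=\nabla\phi_l/\lambda_l\in X$ form an orthonormal basis of the kernel of $\PP$. The next lemma is a form of the averaging argument of S.\,Schochet \cite{Sc} and of P.-L.\,Lions and N.\,Masmoudi \cite{LM}.

\begin{lemma}[Averaging of sound waves]\label{lem-av}
Let $J$ be a bounded interval and $\e_j\to0$. Let $\ww_j$ be bounded in $L^\infty(J;L^2)\cap L^2(J;X)$ with $\PP\ww_j\to\WW$ in $L^2(J;L^2)$, and let $r_j$ be bounded in $L^\infty(J;L^1)$. Assume that, for each $l$, the functions $\chi_{l,j}=(\ww_j,\ps_l)+\ii(r_j,\phi_l)$ satisfy
\begin{align}\label{osc}
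\e_j\dot\chi_{l,j}-\ii\lambda_l\chi_{l,j}\to0\quad\text{in }L^1(J).
\end{align}
Then, for $\zz\in L^\infty(J;X_0\cap W^{1,\infty})$,
\begin{align}\label{av}
\int_J(B(\ww_j,\ww_j),\zz)\,\d t\to\int_J(B(\WW,\WW),\zz)\,\d t.
\end{align}
If $n=2$, one may take any $\zz\in L^\infty(J;L^2)\cap L^2(J;X_0)$, and replace it on the left by any $\zz_j\to\zz$ in $L^4(J{\times}\O)$.
\end{lemma}

\begin{proof}
A bounded sequence in $L^\infty(J)$ with $\e_j\dot\chi_j-\ii\omega\chi_j\to0$ in $L^1(J)$ and $\omega\ne0$ tends to zero weakly*. This applies to $\chi_{l,j}$, to $\chi_{l,j}\chi_{l',j}$, and, if $\lambda_l\ne\lambda_{l'}$, to $\chi_{l,j}\overline{\chi_{l',j}}$. So $\alpha_{l,j}=(\ww_j,\ps_l)$ tends to zero weakly*, and so does $\alpha_{l,j}\alpha_{l',j}$ if $\lambda_l\ne\lambda_{l'}$. If $\lambda_l=\lambda_{l'}$, then
\[
B(\ps_l,\ps_{l'})+B(\ps_{l'},\ps_l)=\nabla\big(\ps_l{\cdot}\ps_{l'}-\tfrac12\phi_l\phi_{l'}\big)
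\]
is orthogonal to $\zz$. Hence \eqref{av} holds with $\yy_j=\WW+\sum_{l\le L}\alpha_{l,j}\ps_l$ in place of $\ww_j$. Since $\lambda_l\alpha_{l,j}=-(\dv\ww_j,\phi_l)$, the fields $\yy_j$ are bounded in $L^2(J;X)$ uniformly in $L$, and $\limsup_j\|\ww_j-\yy_j\|_{L^2(J;L^2)}\le C/\lambda_L$. Use \eqref{B} and let $L\to\infty$.

If $n=2$, then $B(\ww_j,\ww_j)$ is bounded in $L^{4/3}(J{\times}\O)$, and the expansion of $\zz$ in Stokes eigenfunctions converges in $L^4(J{\times}\O)$. This gives the last assertion.
\end{proof}

An \emph{incompressible flow} with force $\UU$ will mean a field $\VV\in L^\infty(\R;L^2)\cap L^2_\loc(\R;X_0)$ with
\begin{align}\label{NS}
\ddt(\VV,\zz)+a(\VV,\zz)+(B(\VV,\VV),\zz)=(\UU,\zz)\qquad\text{for all }\zz\in X_0.
\end{align}
We call it \emph{isobaric} if \eqref{NS} holds for all $\zz\in X$, so that no pressure gradient is needed, and if $\ddt\frac12\|\VV\|^2+a(\VV,\VV)\le(\UU,\VV)$. Given $t_j\to\infty$, we write $\vv_j=\vv(t_j+\cdot)$, and likewise for other functions of time. We put $\e_j=k(t_j)^{-1/2}$.

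\begin{proposition}[Asymptotic incompressibility]\label{prop-inc}
For any admissible solution, every sequence $t_j\to\infty$ has a subsequence along which $\uu_j\to\UU$ weakly in $L^2_\loc(\R;L^2)$, $\vv_j\to\VV$ weakly in $L^2_\loc(\R;X)$, and $\PP\vv_j\to\VV$ strongly in $L^2_\loc(\R;L^2)$, where $\VV$ is an incompressible flow with force $\UU$.

If $k_jq_j\to0$ in $L^1_\loc(\R;L^1)$, in particular if $m$ is bounded below, then $\VV$ is isobaric and $H_j-\frac12\|\VV\|^2$ tends to a constant in $L^1_\loc(\R)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem-unif} gives the weak limits. By \eqref{w1}, $\PP\dot\vv_j$ is bounded in $L^{4/3}_\loc(\R;X_0^*)$, so $\PP\vv_j$ converges strongly. In \eqref{w2}, take a smooth $\zeta$ of zero mean and write $(\vv{\cdot}\nabla q,\zeta)=-(q,\dv(\zeta\vv))$. Then \eqref{u3} gives $\dv\VV=0$.

Suppose $k_jq_j\to0$. Then $(1{-}m_j)q_j-\frac12q_j^2\to0$ in $L^1_\loc(\R;L^1)$, and $\dot\vv_j$ is bounded in $L^1_\loc(\R;(X\cap H^3)^*)$. So $\vv_j$ itself converges strongly in $L^2_\loc(\R;L^2)$, and \eqref{NS} follows for all $\zz\in X$. The assertion on $H_j$ follows from $|m|G\le Ck\|q\|_1$, and then \eqref{H} yields the energy inequality.

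It remains to prove \eqref{NS} when $m\to-\infty$. Testing \eqref{weak} by $\ps_l$ and $\phi_l$ gives
\begin{subequations}\label{modes}\begin{align}\label{mode1}
\ddt(\vv,\ps_l)+\lambda_l(1{-}m)(q,\phi_l)&=(\uu-B(\vv,\vv),\ps_l)-a(\vv,\ps_l)+\frac{\lambda_l}2(q^2,\phi_l),\\
\label{mode2}
\ddt(q,\phi_l)-\lambda_l(\vv,\ps_l)&=\big(q,\dv(\phi_l\vv)-\gamma\lambda_l^2\phi_l\big).
\end{align}\end{subequations}
After the shift, the first right-hand side is bounded in $L^1_\loc(\R)$ and the second tends to zero there. Also $\e_j^2(1{-}m_j)\to1$ locally uniformly, and $r_j=q_j/\e_j$ is bounded in $L^\infty_\loc(\R;L^1)$ by \eqref{u1}. So Lemma~\ref{lem-av} applies with $\ww_j=\vv_j$ and gives \eqref{NS}.
\end{proof}

\section{Pressure drift under constant controls}\label{sec-const}

Let $\mathcal U_0\subset L^2(\O;\R^n)$ be the set of constant controls that admit an isobaric flow. Testing an isobaric flow by $\nabla\phi$ with $\phi\in C^\infty_{\rm c}(\O)$ gives
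\begin{align}\label{iso}
\dv\UU=\nabla\VV{:}(\nabla\VV)^\top\in L^1(\O)\qquad\text{for a.a.\ }t.
\end{align}
If $\UU=\uu$ is constant, the energy inequality bounds the upper limit of the time averages of $\|\VV\|_{H^1}^2$ by $c_a^{-2}\|\PP\uu\|^2$. So each $\uu\in\mathcal U_0$ satisfies
\[
|(\uu,\nabla\phi)|\le c_a^{-2}\|\PP\uu\|^2\|\phi\|_\infty\qquad\text{for all }\phi\in C^\infty_{\rm c}(\O).
\]
These inequalities define a closed subset of $L^2$. It lies in the proper subspace of fields whose divergence is a finite measure, so it has no interior. Moreover, if $\uu\in\mathcal U_0$ and $\PP\uu=0$, then $\|\VV\|^2$ is bounded on $\R$ and $\ddt\|\VV\|^2\le-2c_a\|\VV\|^2$. This forces $\VV=0$ and then $\uu=0$. We have proved the first assertion of the following proposition.

\begin{proposition}[Generic drift]\label{prop-drift}
The set $\mathcal U_0$ is nowhere dense in $L^2(\O;\R^n)$ and contains no nonzero gradient. For a constant control $\uu\notin\mathcal U_0$, every admissible solution satisfies $\int_\O p(t)\,\d x\le m(t)\le-ct^{1/3}$ for some $c>0$ and large $t$.
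\end{proposition}

\begin{proof}
Suppose that for each $j$ there is $t_j\ge2j$ with $\int_{t_j-j}^{t_j+j}k^2I\,\d s\le1/j$. Then $k_jq_j\to0$ in $L^2_\loc(\R;L^1)$ by \eqref{u1}, and Proposition~\ref{prop-inc} gives $\uu\in\mathcal U_0$. So for some $j$ these integrals exceed $1/j$ for all centres in $[2j,\infty)$. For large $t$ we get
\[
ct\le\gamma\int_1^tk^2I\,\d s\le\int_{m(t)}^{m(1)}\max(1,-\mu)^2\,\d\mu\le C+\frac{k(t)^3}3.\qedhere
\]
\end{proof}

To identify the prefactor, suppose that $\VV\in X_0$ and $\varPi$ are time-independent and Lipschitz, that $\varPi$ has zero mean, and that for some $\delta>0$ and all $\zz\in X$
\begin{subequations}\label{steady}\begin{align}\label{st1}
&a(\VV,\zz)+(B(\VV,\VV)+\nabla\varPi,\zz)=(\uu,\zz),\\
\label{st2}
&a(\zz,\zz)+(B(\zz,\VV),\zz)\ge\delta\|\zz\|_{H^1}^2.
\end{align}\end{subequations}
Condition \eqref{st2} is energy stability in the sense of J.\,Serrin \cite{Se}, required here on all of $X$. It holds if $\|\VV\|_{H^1}$ is small. Any force with a Lipschitz potential satisfies \eqref{steady} with $\VV=0$.

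\begin{proposition}[The cube-root law]\label{prop-stable}
Let $n\in\{2,3\}$, let $\uu$ be constant, and let \eqref{steady} hold with $\varPi\ne0$. Then every admissible solution satisfies
\[
\lim_{t\to\infty}\frac{m(t)^3}t=-3\gamma\|\nabla\varPi\|^2,\qquad\|\vv(t)-\VV\|+\|p(t)-m(t)\|=O(t^{-1/6}).
\]
In the original units, this gives \eqref{law}.
\end{proposition}

\begin{proof}
Put $\ww=\vv-\VV$. Combining \eqref{E} with \eqref{w1} for $\zz=\VV$ and \eqref{st1} for $\zz=\ww$ gives
\begin{align}\label{rel0}
\ddt\frac{\|\ww\|^2+\|p\|^2}2+a(\ww,\ww)+(B(\ww,\VV),\ww)+\gamma\|\nabla p\|^2\le-(\varPi,\dv\vv).
\end{align}
For an isobaric flow $\VV'$, the same calculation gives $\ddt\|\VV'-\VV\|^2\le-2\delta\|\VV'-\VV\|^2$ on $\R$. This would force $\VV'=\VV$ and $\nabla\varPi=0$. So $\uu\notin\mathcal U_0$, and $k=-m\to\infty$. We consider only large $t$.

\emph{Step 1: decay.} Put
\[
R_0=\tfrac12\|\ww\|^2+\tfrac12\|q\|^2+kG,\qquad R=R_0-(q,\varPi),\qquad{\bm F}=\gamma\nabla\varPi+\varPi\VV\in L^\infty.
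\]
Inserting \eqref{w2} with $\zeta=\varPi$ into \eqref{rel0}, we obtain
\begin{align}\label{rel}
\dot R+\ddt\frac{k^2}2+\delta\|\ww\|_{H^1}^2+\gamma\|\nabla q\|^2\le(\nabla q,{\bm F})+(\nabla q,\varPi\ww).
\end{align}
From \eqref{s1}, $|S|\le C\min(I,1/k)$, and H\"older's inequality,
\begin{align}\label{grad}
\|\nabla q\|_{L^2(\O\setminus S)}\le C\sqrt{\frac Nk},\qquad\|\nabla q\|_{L^1(S)}\le\frac{CN}{\sqrt k},\qquad\|\nabla q\|_{6/5}\le\frac{C\sqrt N}{k^{1/3}}.
\end{align}
As $\ddt k^2/2\ge\gamma kI$ and $H^1\subset L^6$, Young's inequality turns \eqref{rel} into
\[
\dot R+c\big(\|\ww\|_{H^1}^2+N\big)\le C/k.
\]
By \eqref{u1}, $|R-R_0|\le C\sqrt G\le\frac12R_0+C/k$. By \eqref{u4}, $R_0\le C(\|\ww\|_{H^1}^2+N)$. Hence $\dot R+cR\le C/k$. Since $k(t)\le C(1+t-s)k(s)$ for $s\le t$ by \eqref{u2}, Gronwall's inequality gives $R\le C/k$. It follows that
\begin{align}\label{decay}
R_0(t)+|R(t)|+\int_t^{t+1}\big(\|\ww\|_{H^1}^2+N\big)\,\d s\le\frac C{k(t)}.
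\end{align}
With Proposition~\ref{prop-drift}, this proves the rate $t^{-1/6}$.

\emph{Step 2: the prefactor.} Fix $T>0$ and $t_j\to\infty$, and work on $(0,T){\times}\O$. Let ${\bm g}_j=k(t_j)1_{\{q_j\ge-1\}}\nabla q_j$. By \eqref{grad} and \eqref{decay}, ${\bm g}_j$ and $\ee^{q_j/2}{\bm g}_j$ are bounded in $L^2$, and $k(t_j)\nabla q_j-{\bm g}_j\to0$ in $L^1$. Moreover $\vv_j\to\VV$ in $L^2(0,T;X)$, $q_j\to0$ in $L^2$, and $1-m_j-k(t_j)$ is bounded. So \eqref{w1} and \eqref{st1} give $k(t_j)\nabla q_j\to\nabla\varPi$ in distributions. Hence ${\bm g}_j\to\nabla\varPi$ weakly in $L^2$. The same holds for $\ee^{q_j/2}{\bm g}_j$, because $\ee^{q_j/2}\to1$ in $L^2$ by \eqref{s1}.

Let $\Delta_j=k(t_j{+}T)^3-k(t_j)^3$. Then $\Delta_j\ge3\gamma k(t_j)^2\int_0^TI_j\,\d s$, and weak lower semicontinuity gives
\[
\liminf\Delta_j\ge3\gamma T\|\nabla\varPi\|^2.
\]
On the other hand, $\Delta_j=(\frac32+o(1))k(t_j)\big(k(t_j{+}T)^2-k(t_j)^2\big)$. Integrate \eqref{rel} over $(t_j,t_j{+}T]$ and multiply by $k(t_j)$. By \eqref{decay}, $\dot R$ contributes at most a constant independent of $T$. By \eqref{grad} and \eqref{decay}, the last term contributes $O(k(t_j)^{-1/3})$. Thus
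\[
\limsup\Delta_j\le C+3T(\nabla\varPi,{\bm F})=C+3\gamma T\|\nabla\varPi\|^2,
\]
because $(\nabla\varPi,\varPi\VV)=0$. The sequence $t_j$ was arbitrary. Summing over consecutive intervals of length $T$, we see that all limit points of $k(t)^3/t$ lie within $C/T$ of $3\gamma\|\nabla\varPi\|^2$. Let $T\to\infty$.
\end{proof}

\section{Arbitrary controls in the two-dimensional case}\label{sec-2D}

Let $n=2$. For a large constant control, the limit flow need not be steady or stable, so \eqref{decay} is not available. Instead we show that the sound waves die out even in the time derivative of the solution. This leads to strong convergence of the pressure gradient.

Suppose for the moment that $m\to-\infty$ and that $t$ is large. We pass to the zero-mean pressure and the corresponding modulus,
\[
\theta=q+G,\qquad\kappa=1-\int_\O p\,\d x=1+k+G.
\]
In \eqref{w1} the total pressure can be replaced by $\kappa\theta-\frac12\theta^2$. We have $\|\theta\|\le\|q\|\le C$, and \eqref{w2} gives $\dot\kappa=-(\theta,\dv\vv)$. Testing by $(\vv,\kappa\theta)$ shows that $Y=\frac12\|\vv\|^2+\frac\kappa2\|\theta\|^2$ satisfies
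\[
\dot Y+a(\vv,\vv)+\gamma\kappa\|\nabla\theta\|^2=(\uu,\vv)+\frac{\kappa-1}2(\theta^2,\dv\vv)+\frac{\dot\kappa}2\|\theta\|^2.
\]
Since $\|\theta\|_4^2\le C\|\theta\|\,\|\nabla\theta\|$, we obtain
\begin{align}\label{Y}
\dot Y+a(\vv,\vv)+\frac\gamma2\kappa\|\nabla\theta\|^2\le(\uu,\vv)+C\|\dv\vv\|^2\,Y.
\end{align}
By \eqref{q2} and \eqref{s1},
\begin{align}\label{kq}
k\|q\|^2\le CkI\big(1+\|q\|_6^2\big).
\end{align}
Each unit interval contains a time at which $N\le C$, and hence $Y\le C$. So Gronwall's inequality and \eqref{u2} show that $Y$ \emph{is bounded}. This holds for any bounded control with $m\to-\infty$.

We shall use three times the following variant of J.M.\,Ball's energy-equation method \cite{Ba}.

\begin{lemma}[Vanishing of defects]\label{lem-def}
Let $h_j,d_j$ be defined on intervals exhausting $\R$, with $0\le h_j\le C\min(1,d_j)$. Assume that $\dot h_j+d_j$ is bounded above by distributions tending to zero. Then $d_j\to0$ in $L^1_\loc(\R)$.
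\end{lemma}

\begin{proof}
Any weak* limit $h$ of $h_j$ is bounded, nonnegative, and satisfies $\dot h+h/C\le0$ on $\R$. So $h=0$. Then $\int d_j\varphi\,\d t\le\int h_j\dot\varphi\,\d t+o(1)\to0$ for every test function $\varphi\ge0$.
\end{proof}

For a constant $\uu$, let $\mathcal K$ be the set of all incompressible flows with force $\uu$. These are the trajectories on the global attractor. They satisfy the energy equality. The usual tests by $\VV$ and by the Stokes operator bound them in $H^1(t,t{+}1;L^2)\cap L^2(t,t{+}1;H^2)$, uniformly in $t$ and over $\mathcal K$. Hence their pressures $\varPi$ define finite numbers
\[
\Lambda_-=\sup_{T>0}\,\inf_{\mathcal K}\frac1T\int_0^T\|\nabla\varPi\|^2\,\d t,\qquad\Lambda_+=\inf_{T>0}\,\sup_{\mathcal K}\frac1T\int_0^T\|\nabla\varPi\|^2\,\d t.
\]

\begin{proposition}[The cube-root law without smallness]\label{prop-2D}
Let $n=2$, let $\uu\in L^2(\O;\R^2)$ be constant, and let $(\vv,p)$ be the weak solution for any $L^2$ data. Every sequence $t_j\to\infty$ has a subsequence along which, for some $\VV\in\mathcal K$ with pressure $\varPi$,
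\begin{align}\label{strong}
\vv_j\to\VV\ \text{ in }L^2_\loc(\R;X),\qquad(1{-}m_j)\nabla p_j\to\nabla\varPi\ \text{ in }L^2_\loc(\R;L^2),
\end{align}
both strongly. Moreover,
\begin{align}\label{2Dlaw}
3\gamma\Lambda_-\le\liminf_{t\to\infty}\frac{|m(t)|^3}t\le\limsup_{t\to\infty}\frac{|m(t)|^3}t\le3\gamma\Lambda_+.
\end{align}
For $\uu\notin\mathcal U_0$, the mean pressure lies between $-Ct^{1/3}$ and $-ct^{1/3}$ for large $t$.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{2Dlaw} and Proposition~\ref{prop-drift}. Take $\VV$ from Proposition~\ref{prop-inc}. If $m$ is bounded below, then $\VV$ is isobaric, so $\nabla\varPi=0$ and $\Lambda_-=0$. Comparing \eqref{H} with the energy equality for $\VV$ gives $a(\vv_j,\vv_j)+\gamma N_j\to a(\VV,\VV)$ in distributions. This proves \eqref{strong} and \eqref{2Dlaw} in that case. From now on $m\to-\infty$, and $t\ge t_0$ with $t_0$ large.

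\emph{Step 1: the sound waves die out.} Put
\[
h_j=\tfrac12\|\vv_j{-}\VV\|^2+\tfrac12\|q_j\|^2+k_jG_j,\qquad d_j=a(\vv_j{-}\VV,\vv_j{-}\VV)+\gamma N_j.
\]
Subtract the energy equality for $\VV$ from \eqref{H}. The mixed terms converge by weak convergence, and so does $(\uu,\vv_j)$, because $\uu$ is constant. Hence $\dot h_j+d_j\to0$ in distributions. By \eqref{u1} and \eqref{u4}, Lemma~\ref{lem-def} applies. So $\vv_j\to\VV$ in $L^2_\loc(\R;X)$, and therefore in $L^4_\loc(\R;L^4)$.

In particular, the shifted last term of \eqref{Y} tends to zero in $L^1_\loc(\R)$. We repeat the argument with \eqref{Y}, taking $h_j=\frac12\|\vv_j{-}\VV\|^2+\frac12\kappa_j\|\theta_j\|^2$ and $d_j=a(\vv_j{-}\VV,\vv_j{-}\VV)+\frac\gamma2\kappa_j\|\nabla\theta_j\|^2$. Since $t_j$ was arbitrary, we conclude that
\begin{align}\label{sigma}
\int_t^{t+1}\sigma^2\,\d s\to0,\qquad\text{where }\ \sigma^2=\kappa\|\nabla\theta\|^2+\|\dv\vv\|^2.
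\end{align}

\emph{Step 2: the time derivatives are bounded.} For $\zz\in X$ and $\zeta$ of zero mean, $\ww=\dot\vv$ and $\eta=\dot\theta$ satisfy
\begin{subequations}\label{lin}\begin{align}\label{lin1}
&\ddt(\ww,\zz)+a(\ww,\zz)+(B(\vv,\ww)+B(\ww,\vv),\zz)=(\kappa\eta+\dot\kappa\theta-\theta\eta,\dv\zz),\\
&\ddt(\eta,\zeta)+\gamma(\nabla\eta,\nabla\zeta)+(\vv{\cdot}\nabla\eta+\ww{\cdot}\nabla\theta+\dv\ww,\zeta)=0.
\end{align}\end{subequations}
Put $Z=\frac12\|\ww\|^2+\frac\kappa2\|\eta\|^2$ and $D=a(\ww,\ww)+\gamma\kappa\|\nabla\eta\|^2\ge cZ$. Testing by $(\ww,\kappa\eta)$ gives
\begin{gather}\label{Z}
\dot Z+D=(B(\ww,\ww),\vv)+\mathcal R,\\
\nonumber
\mathcal R=(\dot\kappa\theta-\theta\eta,\dv\ww)+\frac\kappa2(\eta^2,\dv\vv)-\kappa(\ww{\cdot}\nabla\theta,\eta)+\frac{\dot\kappa}2\|\eta\|^2.
\end{gather}
We have $|\dot\kappa|+\|\theta\|_4^2\le C\sigma$ and $\|\ww\|_4^2+\kappa\|\eta\|_4^2\le C\sqrt{ZD}$. So, for any $\delta>0$,
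\begin{align}\label{R}
|\mathcal R|\le C\big(\sigma D^{1/2}+\sigma^{1/2}Z^{1/4}D^{3/4}+\sigma\sqrt{ZD}\big)\le\delta D+C_\delta\sigma^2(1+Z).
\end{align}
Also $|(B(\ww,\ww),\vv)|\le\frac14D+C\|\vv\|_4^4Z$ and $\int_t^{t+1}\|\vv\|_4^4\,\d s\le C$. Hence
\begin{align}\label{D}
\int_t^{t+1}D\,\d s\le C\Big(1+\max_{[t,t+1]}Z\Big).
\end{align}

Suppose that the continuous function $Z$ is unbounded. Choose a new sequence $t_j\to\infty$ with $L_j^2:=Z(t_j)=\max_{[t_0,t_j]}Z\to\infty$, and a subsequence as in Step~1. On $J=(-1,0)$ put $\widehat\ww_j=\ww_j/L_j$ and $r_j=\eta_j/(\e_jL_j)$. By \eqref{D}, both are bounded in $L^\infty(J;L^2)\cap L^2(J;H^1)$. Since $\PP\dot\vv_j$ is bounded in $L^{4/3}(J;X_0^*)$, we have $\PP\widehat\ww_j\to0$ in that space, and by interpolation in $L^2(J;L^2)$. Testing \eqref{lin} by $\ps_l$ and $\phi_l$ and using \eqref{sigma}, we get in $L^1(J)$
\[
\ddt(\ww_j,\ps_l)+\lambda_l\kappa_j(\eta_j,\phi_l)=O(L_j),\qquad\ddt(\eta_j,\phi_l)-\lambda_l(\ww_j,\ps_l)=O(\e_jL_j).
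\]
As $\e_j^2\kappa_j\to1$ uniformly on $J$, Lemma~\ref{lem-av} applies to $(\widehat\ww_j,r_j)$ with $\WW=0$. By \eqref{Z} and \eqref{R}, $\dot Z+cZ\le(B(\ww,\ww),\vv)+C\sigma^2(1+Z)$. Shift this, multiply by $\ee^{cs}/L_j^2$, and integrate over $J$:
\[
1\le\ee^{-c}+\int_J\big(B(\widehat\ww_j,\widehat\ww_j),\ee^{cs}\vv_j\big)\,\d s+o(1)=\ee^{-c}+o(1).
\]
This is a contradiction. So $Z$ and $\int_t^{t+1}D\,\d s$ are bounded.

\emph{Step 3: the time derivatives converge.} Return to the original subsequence. Now $\ww_j\to\WW:=\dot\VV$ weakly in $L^2_\loc(\R;X)$, and $\PP\ww_j\to\WW$ strongly in $L^2_\loc(\R;L^2)$ by \eqref{lin1} and the Aubin-Lions theorem. The field $\WW\in L^\infty(\R;L^2)\cap L^2_\loc(\R;X_0)$ solves \eqref{NS} differentiated in time. Therefore
\[
\ddt\tfrac12\|\WW\|^2+a(\WW,\WW)=(B(\WW,\WW),\VV).
\]
Lemma~\ref{lem-av}, used as in Step~2 with $L_j=1$, gives $(B(\ww_j,\ww_j),\vv_j)\to(B(\WW,\WW),\VV)$ in distributions. By \eqref{sigma} and \eqref{R}, $\mathcal R_j\to0$ in $L^1_\loc(\R)$. Subtract the last identity from \eqref{Z}, and apply Lemma~\ref{lem-def} with $h_j=\frac12\|\ww_j{-}\WW\|^2+\frac12\kappa_j\|\eta_j\|^2$ and $d_j=a(\ww_j{-}\WW,\ww_j{-}\WW)+\gamma\kappa_j\|\nabla\eta_j\|^2$. We obtain
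\begin{align}\label{conv-dot}
\dot\vv_j\to\dot\VV\quad\text{and}\quad\sqrt{\kappa_j}\,\eta_j\to0\qquad\text{in }L^2_\loc(\R;H^1).
\end{align}

\emph{Step 4: the pressure gradient converges.} On a unit time interval, $\sup\|f\|^2\le\int\|f\|^2+2\int\|f\|\,\|\dot f\|$. With \eqref{u2}, \eqref{sigma}, and Step~2, this gives $\|\vv(t)\|_{H^1}\le C$ and $\sigma(t)\to0$. We have $-\gamma\Delta\theta=\dot\kappa-\eta-\vv{\cdot}\nabla\theta-\dv\vv$ and $\|\vv{\cdot}\nabla\theta\|\le C\|\nabla\theta\|^{1/2}\|\theta\|_{H^2}^{1/2}$. Hence $\|\theta\|_{H^2}\le C(\sigma+\|\eta\|)\to0$. In particular, $q=\theta-G\to0$ uniformly on $\O$.

Put $\pi=\kappa\theta$ and ${\bm f}=\uu-\dot\vv-B(\vv,\vv)+\theta\nabla\theta$, so that $a(\vv,\zz)+(\nabla\pi,\zz)=({\bm f},\zz)$ for $\zz\in X$. From $\|{\bm f}\|\le C(1+\|\vv\|_{H^2}^{1/2})$ and elliptic regularity,
\begin{align}\label{H2}
\|\vv\|_{H^2}+\|{\bm f}\|^2\le C(1+\|\nabla\pi\|).
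\end{align}
At a fixed time, $(\vv,\pi)$ solves a Stokes problem with the pressure stabilization of \cite{BP}. We compare it with the solution $(\widetilde\VV,\widetilde\varPi)\in X_0{\times}H^1$ of the Stokes problem with force ${\bm f}$, where $\widetilde\varPi$ has zero mean and $\|\nabla\widetilde\varPi\|\le C\|{\bm f}\|$. Let $\xi=\pi-\widetilde\varPi$. Then $a(\vv-\widetilde\VV,\zz)=(\xi,\dv\zz)$ for $\zz\in X$. By Ne\v cas' inequality and \eqref{w2},
\[
c\|\xi\|^2\le a(\vv{-}\widetilde\VV,\vv{-}\widetilde\VV)=(\xi,\dv\vv)=-\frac\gamma\kappa(\nabla\pi,\nabla\xi)-(\eta+\vv{\cdot}\nabla\theta,\xi).
\]
Multiplying by $\kappa$ and using Young's inequality, we get
\begin{align}\label{xi}
\frac c2\kappa\|\xi\|^2+\gamma\|\nabla\xi\|^2\le C\kappa\|\eta\|^2+C\sigma^2\|\vv\|_{H^2}^2-\gamma(\nabla\widetilde\varPi,\nabla\xi).
\end{align}
With \eqref{H2} this gives $\|\nabla\pi\|^2\le C(1+\|\nabla\pi\|+\sigma^2\|\nabla\pi\|^2)$. So $\|\nabla\pi\|$, $\|\vv\|_{H^2}$, and $\|\nabla\xi\|$ are bounded for large $t$, and then $\|\xi\|\to0$ by \eqref{xi}.

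The $H^2$-bound, Step~1, and \eqref{conv-dot} give ${\bm f}_j\to\uu-\dot\VV-B(\VV,\VV)$ in $L^2_\loc(\R;L^2)$. Hence $\nabla\widetilde\varPi_j\to\nabla\varPi$ strongly in that space, while $\nabla\xi_j\to0$ weakly. So the integral of the shifted right-hand side of \eqref{xi} over any bounded interval tends to zero. Thus $\nabla\pi_j\to\nabla\varPi$ strongly. Since $(1{-}m)/\kappa\to1$, this proves \eqref{strong}.

Finally, $\ddt k^3=3\gamma k^2I=(3\gamma+o(1))\|\nabla\pi\|^2$, because $q\to0$ uniformly. So, for each $T$, every limit point of $k(t{+}T)^3-k(t)^3$ equals $3\gamma\int_0^T\|\nabla\varPi\|^2\,\d s$ for some flow in $\mathcal K$. Summing over consecutive intervals and optimizing in $T$ gives \eqref{2Dlaw}.
\end{proof}

A time-dependent control can keep the sound waves alive by following the rising pitch of the container. Take $A\ne0$ and $\uu_0\in L^2(\O;\R^2)$ with $\dv\uu_0\notin L^1(\O)$. Both can be arbitrarily small. Put $\uu=\uu_0$ on $[0,1)$ and define successively, for integers $\tau\ge1$,
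\begin{align}\label{chirp}
\uu(t)=\uu_0+A\cos\big(\lambda_1\sqrt{k(\tau)}\,(t-\tau)\big)\ps_1\qquad\text{for }t\in[\tau,\tau{+}1).
\end{align}

\begin{proposition}[The fastest drift]\label{prop-res}
For $n=2$ and any $L^2$ data, the control \eqref{chirp} gives $-C\sqrt t\le m(t)\le-c\sqrt t$ for large $t$.
\end{proposition}

\begin{proof}
The first inequality is in Lemma~\ref{lem-unif}. Any limit of shifts of $\uu$ differs from $\uu_0$ by a time-dependent multiple of $\ps_1$, so it violates \eqref{iso}. Hence $m\to-\infty$. As $\ddt k^2=2\gamma kI$, it suffices to exclude that $\int_{t_j}^{t_j+1}kI\,\d s\to0$ along integers $t_j\to\infty$.

Suppose this happens. Take a subsequence as in Proposition~\ref{prop-inc}, and put $J=(0,1)$ and $r_j=q_j/\e_j$. The norms $\|r_j\|$ are uniformly bounded, since $Y$ and $kG$ are. They tend to zero in measure by \eqref{kq}. So $r_j\to0$ in $L^2(J;L^2)$. Let $\chi_{l,j}=(\vv_j,\ps_l)+\ii(r_j,\phi_l)$. The proof of Lemma~\ref{lem-av} shows that $\int_J\chi_{l,j}^2\,\d s\to0$. As the imaginary part tends to zero in $L^2(J)$, so does $\chi_{l,j}$. This holds for each $l$, and $\vv_j$ is bounded in $L^2(J;X)$. Therefore $\vv_j\to\VV$ in $L^2(J;L^2)$, and by interpolation the traces converge in $L^2(J{\times}\G)$.

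It follows that $a(\vv_j,\ps_1)$ converges in $L^1(J)$ by Green's formula, and $(B(\vv_j,\vv_j),\ps_1)$ does so by \eqref{B}. Put $\omega_j=\lambda_1/\e_j$. Since $1-m_j-\e_j^{-2}$ is bounded, \eqref{modes} takes the form
\[
\dot\chi_{1,j}-\ii\omega_j\chi_{1,j}=A\cos(\omega_js)+f_j\qquad\text{with $f_j$ convergent in }L^1(J).
\]
By the Riemann-Lebesgue lemma, the derivative of $\ee^{-\ii\omega_js}\chi_{1,j}$ tends to $A/2$ in distributions on $J$. This contradicts $\chi_{1,j}\to0$.
\end{proof}

\section{Concluding remarks}\label{sec-rem}

\begin{remark}[{\sl Optimal control over long horizons}]
Consider the cost \cite[(4.1)]{R2} with a time-independent pressure target and a positive weight on bulk pressure tracking. By Proposition~\ref{prop-drift}, a constant control outside $\mathcal U_0$ costs at least $cT^{5/3}$ on $[0,T]$ for large $T$. Its long-run average cost is thus infinite. By \eqref{M}, the admissible steady states all have constant pressure, for every $\beta,\gamma>0$. So the steady control problem keeps a constraint that its incompressible counterpart does not have, however small $\beta$ and $\gamma$ are.
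\end{remark}

\begin{remark}[{\sl Three dimensions without stability}]
For $n=3$ and a general constant $\uu\notin\mathcal U_0$, we have proved only $ct^{1/3}\le-m(t)\le Ct^{1/2}$. The argument of Section~\ref{sec-2D} uses the energy equality and the regularity of two-dimensional flows.
\end{remark}

\begin{remark}[{\sl Size and origin of the drift}]
Under gravity, the right-hand side of \eqref{law} reaches $-1/\beta$ at time $(3\beta\gamma\varrho^2g^2)^{-1}$. For water with, say, $\gamma/\beta=10^{-6}\,{\rm m^2/s}$, this is of order $10^{16}$ seconds. The drift is thus a structural feature of the model rather than a prediction about liquids. At fixed $\gamma/\beta$, this time scales as $\beta^{-2}$, so it shortens rapidly when the compressibility is enlarged artificially. Adding $\beta\gamma|\nabla p|^2$ to the right-hand side of \eqref{sys2} would conserve $\int_\O\ee^{\beta p}\,\d x$. It would also change the dissipation rate $\gamma|\nabla p|^2$ to $\gamma(1-\beta p)|\nabla p|^2$.
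\end{remark}

\begin{thebibliography}{99}
\bibitem{ADN} S.~Agmon, A.~Douglis, L.~Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, \emph{Comm. Pure Appl. Math.} 17 (1964), 35--92.
\bibitem{Ba} J.M.~Ball, Global attractors for damped semilinear wave equations, \emph{Discrete Contin. Dyn. Syst.} 10 (2004), 31--52.
\bibitem{BV} H.~Beir\~ao da Veiga, Regularity for Stokes and generalized Stokes systems under nonhomogeneous slip-type boundary conditions, \emph{Adv. Differential Equations} 9 (2004), 1079--1114.
\bibitem{BP} F.~Brezzi, J.~Pitk\"aranta, On the stabilization of finite element approximations of the Stokes equations, in: \emph{Efficient Solutions of Elliptic Systems}, Vieweg, 1984, 11--19.
\bibitem{Cl} J.R.~Clausen, Entropically damped form of artificial compressibility for explicit simulation of incompressible flow, \emph{Phys. Rev. E} 87 (2013), 013309.
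\bibitem{De} N.~Deguchi, Low Mach number limit for the compressible Navier-Stokes equation with a stationary force, arXiv:2501.08315.
\bibitem{FNP} E.~Feireisl, A.~Novotn\'y, H.~Petzeltov\'a, On the existence of globally defined weak solutions to the Navier-Stokes equations, \emph{J. Math. Fluid Mech.} 3 (2001), 358--392.
\bibitem{FP99} E.~Feireisl, H.~Petzeltov\'a, Large-time behaviour of solutions to the Navier-Stokes equations of compressible flow, \emph{Arch. Ration. Mech. Anal.} 150 (1999), 77--96.
\bibitem{FP07} E.~Feireisl, H.~Petzeltov\'a, On the long-time behaviour of solutions to the Navier-Stokes-Fourier system with a time-dependent driving force, \emph{J. Dynam. Differential Equations} 19 (2007), 685--707.
\bibitem{LM} P.-L.~Lions, N.~Masmoudi, Incompressible limit for a viscous compressible fluid, \emph{J. Math. Pures Appl.} 77 (1998), 585--627.
\bibitem{Os} A.P.~Oskolkov, A small-parameter quasi-linear parabolic system approximating the Navier-Stokes system, \emph{J. Soviet Math.} 1 (1973), 452--470.
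\bibitem{R1} T.~Roub\'\i\v cek, From quasi-incompressible to semi-compressible fluids, arXiv:2004.07344.
\bibitem{R2} T.~Roub\'\i\v cek, Optimal control of flows of viscoelastic semi-compressible fluids, arXiv preprint, August 2021.
\bibitem{Sc} S.~Schochet, Fast singular limits of hyperbolic PDEs, \emph{J. Differential Equations} 114 (1994), 476--512.
\bibitem{Se} J.~Serrin, On the stability of viscous fluid motions, \emph{Arch. Rational Mech. Anal.} 3 (1959), 1--13.
\bibitem{Si} J.~Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.
\bibitem{Te} R.~Temam, Sur l'approximation de la solution des \'equations de Navier-Stokes par la m\'ethode des pas fractionnaires (I), \emph{Arch. Rational Mech. Anal.} 32 (1969), 135--153.
\end{thebibliography}

\end{document}
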